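# NONSMOOTH CALCULUS UNDER QUALIFICATIONS OF OSGOOD TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_1,f_2$ be lower semicontinuous functions on finite-dimensional spaces, and let $F$ be strictly differentiable at a point. Ward and Borwein proved the sum and chain rule for the upper subderivative of $f_1+f_2\circ F$ when a certain difference of cones is the whole space. We prove the same inequality under a condition modelled on uniqueness criteria for differential equations. The condition follows from theirs, from metric subregularity and from asymptotic regularity, and it holds in a semialgebraic example where all three fail.

For $F$ differentiable near the point, the difference of cones need only be a subspace, provided the data are tangent to a field of subspaces extending it. It suffices that the field be Osgood continuous, or that it be $\beta$-Hölder while $f_2$ is $\alpha$-Hölder with $\alpha+\beta>1$. The subgradient inclusion then holds too, and both thresholds are exact among concave moduli. For convex $f_1,f_2$, our general condition is necessary as well as sufficient if $F$ is affine, or if $F$ is $C^{1,1}$ and an error bound of exponent greater than $1/2$ holds.

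**Key words.** Clarke tangent cone, upper subderivative, constraint qualification, metric subregularity, Osgood condition

**AMS subject classifications.** Primary 49J52; secondary 49J53, 90C30.

## 1. Introduction

All spaces in this paper are Euclidean. The indicator function of a set $C$ is written $i_C$, and $\infty-\infty:=\infty$.

DEFINITION 1.1. Let $x_0\in C$. A vector $y$ lies in the *Clarke tangent cone* $T_C(x_0)$ if, for all $x_k\to x_0$ in $C$ and $t_k\downarrow0$, there are $y_k\to y$ with $x_k+t_ky_k\in C$. The polar of this cone is $N_C(x_0)$.

DEFINITION 1.2. Let $f$ be finite at $x_0$. Its *upper subderivative* $f^\uparrow(x_0;\cdot)$ is the function with epigraph $T_{\operatorname{epi}f}(x_0,f(x_0))$, and
$$\partial f(x_0):=\{\zeta\mid\langle\zeta,\cdot\rangle\le f^\uparrow(x_0;\cdot)\}.$$

The following assumptions are in force throughout. The map $F:\mathbf R^n\to\mathbf R^m$ is strictly differentiable at $x_0$, and $z_0:=F(x_0)$. The functions $f_1:\mathbf R^n\to\bar{\mathbf R}$ and $f_2:\mathbf R^m\to\bar{\mathbf R}$ are finite at $x_0$ and $z_0$, and their epigraphs are closed near $(x_0,f_1(x_0))$ and $(z_0,f_2(z_0))$. This covers the strictly lower semicontinuous (l.s.c.) functions of [23]. We put
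$$h:=f_1+f_2\circ F,\quad J:=\nabla F(x_0),\quad p_1:=f_1^\uparrow(x_0;\cdot),\quad p_2:=f_2^\uparrow(z_0;\cdot).\tag{1.1}$$

Ward and Borwein [23, Thm. 3.2] proved that the qualification
$$J\operatorname{dom}p_1-\operatorname{dom}p_2=\mathbf R^m\tag{1.2}$$
implies
$$h^\uparrow(x_0;y)\le p_1(y)+p_2(Jy)\quad\text{for all }y\in\mathbf R^n,\tag{1.3}$$
$$\partial h(x_0)\subset\partial f_1(x_0)+J^T\partial f_2(z_0).\tag{1.4}$$
They also showed [23, Remark 3.7(b)] that (1.2) cannot be replaced by the relative interior condition of convex analysis, which can be written
$$J\operatorname{dom}p_1-\operatorname{dom}p_2\ \text{ is a subspace}.\tag{1.5}$$

We prove (1.3) under a much weaker qualification, called (U), which limits the rate at which the arguments of $f_1$ and $f_2$ drift apart (Theorem 3.4). It gives (1.4) with a closure on the right, and without the closure if (1.5) holds.

We then identify an additional hypothesis that makes (1.5) sufficient. Suppose that $F$ is differentiable near $x_0$ and that the data are tangent, in the sense of Definition 3.7, to a field of subspaces that extends (1.5) and has modulus of continuity $\sigma$. Then (1.3) and (1.4) hold if $\int_0 ds/\sigma(s)=\infty$. If $f_2$ has modulus of continuity $\phi$, it is enough that
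$$\limsup_{\rho\downarrow0}\frac1{\phi(\rho)}\int_0^\rho\frac{ds}{\sigma(s)}=\infty\tag{1.6}$$
(Theorem 3.8). There is a counterexample for every concave modulus $\sigma$ and every modulus $\phi$ that violate (1.6) (Theorem 5.2).

The argument of [23] rests on an inversion theorem, and hence on a linear error bound. No such bound is available here. We relax the equation $z=F(x)$ to $|z-F(x)|\le s$ and differentiate an optimal value with respect to $s$. The derivative is a multiplier. It may be unbounded, but it is integrable, and its integral is controlled by the distance to $\operatorname{epi}h$. A failure of (1.3) then produces a solution of a differential inequality that (U) forbids.

Section 2 collects the tools, and § 3 proves the two main theorems, with versions for limiting subgradients and isotone compositions. Section 4 gives an optimality condition. Section 5 shows that the improvement is strict and that (1.6) is exact. Section 6 proves that (U) is necessary for two classes of data with convex $f_1,f_2$. We do not claim that it is necessary for arbitrary data.

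For background we use [20]. Other early approaches to (1.4) are due to Ioffe [10] and Rockafellar [19]; see [12], [16] for Banach spaces. The best general qualifications known to us are of two kinds, neither of which implies the other. One is metric subregularity, or calmness, as in Ioffe and Outrata [11]; see also [2], [5], [15]. The other is the asymptotic regularity of Mehlitz [14]; see also [3], [13]. Both imply (U). Both also yield a rule for limiting subgradients, which Proposition 3.10 extends. Several of these papers treat infinite-dimensional, directional or second-order questions that we do not consider.

Some of our ideas are borrowed. Differentiating a monotone value function to control a parameter goes back to Clarke [7] and Struwe [21]. Multipliers aligned with the constraint violation occur in [4] and [3], and the product of multiplier and violation is made small in [6] and [1]. Uniqueness functions are classical [9, Chap. III], and Redheffer [17] used them for invariant sets. Trading Hölder continuity of a function against that of a coefficient is familiar from comparison theorems for viscosity solutions [8].

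## 2. Preliminaries

DEFINITION 2.1. Let $f$ be finite at $x$. Its *contingent derivative* and its set of *Fréchet subgradients* are
$$f_+(x;y):=\liminf_{t\downarrow0,\ y'\to y}\frac{f(x+ty')-f(x)}t,\qquad \hat\partial f(x):=\{\zeta\mid\langle\zeta,\cdot\rangle\le f_+(x;\cdot)\}.$$
We write $x\to_f x_0$ for $(x,f(x))\to(x_0,f(x_0))$. The set $\partial_Lf(x_0)$ of *limiting subgradients* consists of the limits of $\zeta_k\in\hat\partial f(x_k)$ with $x_k\to_fx_0$. Finally, $\nu(\zeta):=(1+|\zeta|^2)^{1/2}$.

We need three standard facts about an l.s.c. function $f$ finite at $x_0$.

(i) $T_{\operatorname{epi}f}(x_0,f(x_0))$ is the lower limit of the contingent cones at nearby points of $\operatorname{epi}f$. It is also the polar of the limiting normal cone [20, Thms. 6.26, 6.28].

(ii) The nonzero limiting normals to $\operatorname{epi}f$ at $(x_0,f(x_0))$ are the nonzero limits of vectors $t_k(\zeta_k,-1)$ with $t_k>0$, $\zeta_k\in\hat\partial f(x_k)$ and $x_k\to_fx_0$ [20, Thm. 8.9].

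(iii) If $\zeta\in\hat\partial f(x_0)$, there is a $C^1$ function $q$ with $q(x_0)=f(x_0)$, $\nabla q(x_0)=\zeta$, and $q<f$ at all other points near $x_0$ [20, Prop. 8.5].

PROPOSITION 2.2. *Let $f$ be l.s.c. and finite at $x_0$, and let $\mu\in\mathbf R$. Then $f^\uparrow(x_0;y)\le\mu$ if and only if, for each $\varepsilon>0$,*
$$\langle\zeta,y\rangle-\mu\le\varepsilon\nu(\zeta)$$
*whenever $\zeta\in\hat\partial f(x)$ and $(x,f(x))$ is close enough to $(x_0,f(x_0))$.*

*Proof.* By (i), (ii) and compactness of the sphere, both statements say that every cluster point of the unit vectors $(\zeta,-1)/\nu(\zeta)$, as $x\to_fx_0$, has nonpositive inner product with $(y,\mu)$. $\square$

We now make a harmless reduction. Redefine $f_1$ to be $+\infty$ outside the set $\{|x-x_0|\le r,\ f_1(x)\le f_1(x_0)+r\}$, for a small $r>0$, and treat $f_2$ likewise. Both functions become l.s.c. and proper. Since $F$ is continuous near $x_0$, so does
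$$P(x,u):=f_1(x)+f_2(F(x)+u).$$
Note that $h=P(\cdot,0)$. The original $f_i$ are l.s.c. at $x_0$ and $z_0$, so the epigraphs of $f_1,f_2,h,P$ are unchanged near the points of interest. Define
$$V_\delta:=\{(x,u)\mid |x-x_0|<\delta,\ |u|<\delta,\ |P(x,u)-h(x_0)|<\delta\},$$
$$d(x,u):=\operatorname{dist}\big((x,P(x,u)),\operatorname{epi}h\big).$$
Then $d\le2\delta$ on $V_\delta$. By lower semicontinuity,
$$f_1(x)\to f_1(x_0),\quad f_2(F(x)+u)\to f_2(z_0)\quad\text{uniformly on }V_\delta\text{ as }\delta\downarrow0.\tag{2.1}$$

LEMMA 2.3. (a) *Let $(a,\mu_1)\in\operatorname{epi}p_1$ and $(b,\mu_2)\in\operatorname{epi}p_2$. Then $P^\uparrow((x_0,0);(a,b-Ja))\le\mu_1+\mu_2$. Hence for each $\varepsilon>0$ there is $\delta>0$ such that*
$$\langle\zeta,a\rangle+\langle\eta,b-Ja\rangle-\mu_1-\mu_2\le\varepsilon(\nu(\zeta)+|\eta|)\tag{2.2}$$
*for all $(x,u)\in V_\delta$ and $(\zeta,\eta)\in\hat\partial P(x,u)$.*

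(b) *If $F$ is differentiable at $x$, then $(\zeta,\eta)\in\hat\partial P(x,u)$ if and only if $\eta\in\hat\partial f_2(F(x)+u)$ and $\zeta-\nabla F(x)^T\eta\in\hat\partial f_1(x)$.*

(c) *If $(\zeta,\eta)\in\partial_LP(x_0,0)$, then $\eta\in\partial_Lf_2(z_0)$ and $\zeta-J^T\eta\in\partial_Lf_1(x_0)$.*

*Proof.* (a) Let $(x_k,u_k,\alpha_k)\to(x_0,0,h(x_0))$ in $\operatorname{epi}P$, let $t_k\downarrow0$, and put $z_k:=F(x_k)+u_k$. Lower semicontinuity gives $x_k\to_{f_1}x_0$ and $z_k\to_{f_2}z_0$. So there are $a_k\to a$ and $b_k\to b$ with
$$f_1(x_k+t_ka_k)+f_2(z_k+t_kb_k)\le\alpha_k+t_k(\mu_1+\mu_2+o(1)).$$
The left side equals $P(x_k+t_ka_k,u_k+t_kc_k)$, where
$$c_k:=b_k-\frac{F(x_k+t_ka_k)-F(x_k)}{t_k}\to b-Ja.$$
This proves the first assertion, and Proposition 2.2 gives (2.2).

The substitution $(x,u)\mapsto(x,F(x)+u)$ turns $P$ into the separable sum $f_1(x)+f_2(z)$, whose subgradients split [20, Prop. 10.5]. In (b), the substitution and its inverse are differentiable at the points concerned. In (c), it is strictly differentiable with invertible derivative, so limiting subgradients transform by the adjoint of that derivative [16, Prop. 1.112]. $\square$

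Call $(y,\mu)\in\mathbf R^n\times\mathbf R$ *admissible* if $p_1(y)+p_2(Jy)\le\mu$. For such a pair, (2.2) with $(a,b)=(y,Jy)$ becomes
$$\langle\zeta,y\rangle-\mu\le\varepsilon(\nu(\zeta)+|\eta|).\tag{2.3}$$

DEFINITION 2.4. Let $\omega:(0,\infty)^2\to[0,\infty)$ be nonincreasing in its first argument. We call $\omega$ a *uniqueness function* if there is no absolutely continuous function $t$ on an interval $[0,\rho]$, $\rho>0$, with
$$t(0)=0,\qquad t'(s)\ge1\quad\text{and}\quad t'(s)\,\omega(t(s),s)\ge1\quad\text{a.e.}\tag{2.4}$$

The inverse of such a function would be a solution of $s'\le\min\{1,\omega(t,s)\}$ that leaves $s=0$. This explains the name.

LEMMA 2.5. *The following are uniqueness functions:*

(a) *$\omega=0$, and $\omega(t,s)=s/(2t)$;*

(b) *the function equal to $c\sigma(s)$ for $t\le\phi(s)$ and to $0$ otherwise, where $c>0$, $\sigma$ is positive and Borel, $\phi$ is positive and nondecreasing, and (1.6) holds.*

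*Proof.* Suppose $t$ satisfies (2.4). This is impossible if $\omega=0$. If $\omega=s/(2t)$, then $t(s)/s^2$ is nondecreasing, which contradicts $t(s)\ge s$ near $0$.

In (b), we have $t\le\phi$ and $t'\ge1/(c\sigma)$ almost everywhere. As $t$ is continuous and $\phi$ is nondecreasing, $t\le\phi$ on all of $(0,\rho]$. Thus $\int_0^s dr/\sigma(r)\le c\phi(s)$ there, contrary to (1.6). $\square$

## 3. The main theorems and their consequences

We begin with a lemma that requires no qualification.

LEMMA 3.1. *Let $\zeta\in\hat\partial h(\bar x)$, let $\theta>\nu(\zeta)$, and let $\omega$ be a uniqueness function. Then there are $(x_k,u_k)\to_P(\bar x,0)$ and $(\zeta_k,\eta_k)\in\hat\partial P(x_k,u_k)$ with $\zeta_k\to\zeta$ such that, for each $k$, either*

(a) *$|\eta_k|<\theta$, or*

(b) *$d(x_k,u_k)>0$, $\eta_k=-\lambda_ku_k/|u_k|$ with $\lambda_k>0$, and $\lambda_k\,\omega(d(x_k,u_k),|u_k|)<\theta$.*

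*Proof.* By (iii), choose a closed ball $B$ about $\bar x$ and a $C^1$ function $q$ with $q(\bar x)=h(\bar x)$, $\nabla q(\bar x)=\zeta$, and $q<h$ on $B\setminus\{\bar x\}$. For $s\ge0$ put
$$W(s):=\max\{q(x)-P(x,u)\mid x\in B,\ |u|\le s\},$$
and let $(x_s,u_s)$ be a maximizer. The function $W$ is finite and nondecreasing, and $W(0)=0$.

By upper semicontinuity, any cluster point $x$ of $x_s$ as $s\downarrow0$ satisfies $q(x)-h(x)\ge W(0+)\ge0$. Therefore $x_s\to\bar x$ and $W(0+)=0$. It follows that
$$P_s:=P(x_s,u_s)=q(x_s)-W(s)\to h(\bar x),\qquad d_s:=d(x_s,u_s)\to0.$$

By Lebesgue's theorem, $\lambda(s):=W'(s)$ exists almost everywhere and $\int_0^s\lambda\le W(s)$. We claim that at every small $s>0$ where it exists,
$$\big(\nabla q(x_s),-\lambda(s)u_s/s\big)\in\hat\partial P(x_s,u_s),\qquad\text{and }|u_s|=s\text{ if }\lambda(s)>0.\tag{3.1}$$
If $|u_s|<s$, then $W$ is constant on $[|u_s|,s]$, so $\lambda(s)=0$. Moreover $(x_s,u_s)$ is a local minimizer of $P-q$, and (3.1) follows. If $|u_s|=s$, the function $q(x)-W(|u|)$ minorizes $P$ on $B\times\mathbf R^m$, touches it at $(x_s,u_s)$, and is differentiable there. Its gradient is the vector in (3.1).

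Next let $(x',\alpha')$ be a point of $\operatorname{epi}h$ nearest to $(x_s,P_s)$. It tends to $(\bar x,h(\bar x))$, so $\alpha'\ge q(x')$ for small $s$. The mean value theorem and the Cauchy–Schwarz inequality give, for small $s$,
$$\int_0^s\lambda\le W(s)\le[q(x_s)-q(x')]+[\alpha'-P_s]\le\theta d_s.\tag{3.2}$$

It remains to show that the subgradients (3.1) satisfy (a) or (b) for arbitrarily small $s$. Suppose not, and set $t(s):=\theta^{-1}\int_0^s\lambda$. Failure of (a) gives $t'\ge1$ almost everywhere near $0$. Hence, for almost all small $s$, we have $|u_s|=s$ and, by (3.2), $0<t(s)\le d_s$. Failure of (b) now gives
$$t'(s)\,\omega(t(s),s)\ge\theta^{-1}\lambda(s)\,\omega(d_s,s)\ge1\quad\text{a.e.}$$
This contradicts Definition 2.4. $\square$

DEFINITION 3.2. A *$\delta$-test* is a quadruple $(x,u,\zeta,\lambda)$ with $(x,u)\in V_\delta$, $d(x,u)>0$ (so that $u\ne0$), $\lambda>0$ and $(\zeta,-\lambda u/|u|)\in\hat\partial P(x,u)$. Our qualification is:

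**(U)** For each admissible $(y,\mu)$ and each $\varepsilon>0$, there are $\delta>0$ and a uniqueness function $\omega$ such that every $\delta$-test satisfies
$$\langle\zeta,y\rangle-\mu\le\varepsilon\nu(\zeta)+\varepsilon\lambda\,\omega(d(x,u),|u|).\tag{3.3}$$

*Remark 3.3.* By (2.3), inequality (3.3) always holds with the constant $1$ in place of $\omega$, but $1$ is not a uniqueness function.

There is a direct way to check (3.3). It suffices to find $(y',u',\mu')$ with
$$P_+((x,u);(y',u'))\le\mu',\qquad|(y'-y,\mu'-\mu)|\le\varepsilon,\qquad\langle u/|u|,u'\rangle\le\varepsilon\,\omega(d(x,u),|u|).$$
Indeed, $\langle\zeta,y'\rangle-\lambda\langle u/|u|,u'\rangle\le\mu'$. So (U) holds if one can move approximately in the direction $(y,\mu)$ while the residual $|u|$ grows no faster than a uniqueness function permits.

THEOREM 3.4. *Assume (U). Then (1.3) holds, and*
$$\partial h(x_0)\subset\operatorname{cl}\big(\partial f_1(x_0)+J^T\partial f_2(z_0)\big).\tag{3.4}$$
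*If (1.5) also holds, then so does (1.4).*

*Proof.* Fix an admissible $(y,\mu)$ and $\varepsilon>0$. Choose $\delta$ and $\omega$ so that both (2.3) and (3.3) hold. Let $(\bar x,0)\in V_\delta$ and $\zeta\in\hat\partial h(\bar x)$, and apply Lemma 3.1 with $\theta=2\nu(\zeta)$. Eventually $(x_k,u_k)\in V_\delta$. Using (2.3) in case (a) and (3.3) in case (b), we obtain
$$\langle\zeta_k,y\rangle-\mu\le\varepsilon(\nu(\zeta_k)+\theta).$$
In the limit, $\langle\zeta,y\rangle-\mu\le3\varepsilon\nu(\zeta)$. Proposition 2.2 yields $h^\uparrow(x_0;y)\le\mu$, which proves (1.3).

The passage to subgradients follows [23]. If $p_1(0)$ or $p_2(0)$ is $-\infty$, then (1.3) makes $\partial h(x_0)$ empty. Otherwise $p_1$ and $p_2$ are the support functions of the nonempty sets $\partial f_1(x_0)$ and $\partial f_2(z_0)$. Hence $p_1+p_2\circ J$ is the support function of $\partial f_1(x_0)+J^T\partial f_2(z_0)$, and (3.4) follows.

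Finally, (1.5) means that $J(\operatorname{ri}\operatorname{dom}p_1)$ meets $\operatorname{ri}\operatorname{dom}p_2$. Then $\partial(p_1+p_2\circ J)(0)=\partial p_1(0)+J^T\partial p_2(0)$ by [18, Thms. 23.8, 23.9], which gives (1.4). $\square$

To compare (U) with earlier qualifications, we state metric subregularity and asymptotic regularity for the mapping $(x,\alpha)\mapsto\{u\mid P(x,u)\le\alpha\}$.

**(M)** There are $\kappa,\delta>0$ with $d(x,u)\le\kappa|u|$ on $V_\delta$.

**(A)** Suppose $(\zeta_k,\eta_k,r_k)$ are limiting normals to $\operatorname{epi}P$ at points tending to $(x_0,0,h(x_0))$, and $(\zeta_k,r_k)\to(\zeta,r)$. Then $(\zeta,\eta,r)$ is a limiting normal at that point for some $\eta$.

PROPOSITION 3.5. *Each of (1.2), (M) and (A) implies (U).*

*Proof.* Under (1.2), apply (2.2), with a small $\varepsilon$, to finitely many pairs for which $b-Ja$ runs through the coordinate vectors and their negatives. This gives $|\eta|\le C\nu(\zeta)$ on some $V_\delta$. Then (2.3), with $\varepsilon/(1+C)$ in place of $\varepsilon$, gives (3.3) with $\omega=0$.

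Under (M), use (2.3) with $\varepsilon\min\{1,1/(2\kappa)\}$ in place of $\varepsilon$. This gives (3.3) with $\omega(t,s)=s/(2t)$.

Under (A), suppose that (3.3) with $\omega=0$ fails for every $\delta$. Then some sequence $(\zeta_k,-1)/\nu(\zeta_k)$ converges to a vector $(\zeta,r)$ with $\langle\zeta,y\rangle+r\mu\ge\varepsilon$. By (A), a limiting normal $(\zeta,\eta,r)$ has positive inner product with $(y,0,\mu)$. The latter is a Clarke tangent by Lemma 2.3(a), so this contradicts (i). $\square$

In particular, Theorem 3.4 contains [23, Thm. 3.2]. The next corollary is the form of (U) that we shall use most.

COROLLARY 3.6. *Let $\sigma$ be positive and Borel, let $\phi$ be positive and nondecreasing, and assume (1.6). Suppose $d(x,u)\le\phi(|u|)$ for $u\neq0$ on some $V_\delta$. Suppose also that for each admissible $(y,\mu)$ and $\varepsilon>0$ there are $C,\delta>0$ such that every $\delta$-test satisfies*
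$$\langle\zeta,y\rangle-\mu\le\varepsilon\nu(\zeta)+C\lambda\sigma(|u|).\tag{3.5}$$
*Then (U) holds. If $\int_0^\rho ds/\sigma(s)=\infty$ for all $\rho>0$, no assumption on $d$ is needed.*

*Proof.* Use Lemma 2.5(b) with $c=C/\varepsilon$. For the last assertion take $\phi\equiv1$. $\square$

We now turn to the relative interior condition. A *modulus* is a continuous nondecreasing function on $[0,\infty)$ that vanishes exactly at $0$.

DEFINITION 3.7. A *field* $L$ assigns a linear subspace $L(z)$ to each point $z$ near a given point. It *has modulus* $\sigma$ if the orthogonal projectors $\Pi(z)$ onto $L(z)$ satisfy $\|\Pi(z)-\Pi(z')\|\le\sigma(|z-z'|)$.

A function $f$ is *tangent to $L$ at $x_0$* if the following holds for each $(a,\mu)\in\operatorname{epi}f^\uparrow(x_0;\cdot)$ and each $\varepsilon>0$. Whenever $(x,f(x))$ is close enough to $(x_0,f(x_0))$, there is $a'\in L(x)$ with $|a'-a|\le\varepsilon$ and $f_+(x;a')\le\mu+\varepsilon$.

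By (i), vectors $a'$ with the last two properties always exist. Tangency asks only that they can be chosen in $L(x)$.

THEOREM 3.8. *Let $F$ be differentiable near $x_0$. Let $L$ be a field near $z_0$ with modulus $\sigma$ and*
$$L(z_0)=J\operatorname{dom}p_1-\operatorname{dom}p_2.\tag{3.6}$$
*Suppose that $f_2$ is tangent to $L$ at $z_0$, and that $f_1$ is tangent to $x\mapsto\nabla F(x)^{-1}L(F(x))$ at $x_0$. Assume either that*

(a) *$\int_0^1ds/\sigma(s)=\infty$, or that*

(b) *$f_2$ is finite near $z_0$ with modulus of continuity $\phi$, and (1.6) holds.*

*Then (U), (1.3) and (1.4) hold. In particular, they hold if $f_2$ is $\alpha$-Hölder and $L$ is $\beta$-Hölder, with $\alpha,\beta\in(0,1]$ and $\alpha+\beta>1$.*

*Proof.* In case (b), $d(x,u)\le|h(x)-P(x,u)|\le\phi(|u|)$ on some $V_\delta$. Also, (3.6) implies (1.5). By Corollary 3.6 and Theorem 3.4, it suffices in both cases to prove (3.5).

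Let $(x,u)\in V_\delta$ and $(\zeta,\eta)\in\hat\partial P(x,u)$. Put $z:=F(x)+u$, $\bar\eta:=\Pi(z)\eta$ and $\nu:=\nu(\zeta)$. Below, $o(1)$ tends to $0$ with $\delta$, uniformly in these choices, and $C$ denotes constants independent of them. Strict differentiability gives $\nabla F(x)=J+o(1)$.

Fix $(a,\mu_1)\in\operatorname{epi}p_1$ and $(b,\mu_2)\in\operatorname{epi}p_2$. By (2.1), tangency and Lemma 2.3(b), there are $a'=a+o(1)$ and $b'=b+o(1)$ such that $c':=\nabla F(x)a'\in L(F(x))$, $b'\in L(z)$, and
$$\langle\zeta,a'\rangle-\langle\eta,c'\rangle\le\mu_1+o(1),\qquad\langle\eta,b'\rangle\le\mu_2+o(1).$$
Now $\langle\eta,b'\rangle=\langle\bar\eta,b'\rangle$, while
$$\langle\eta,c'\rangle=\langle\Pi(F(x))\eta,c'\rangle\le\langle\bar\eta,c'\rangle+\sigma(|u|)\,|\eta|\,|c'|.$$
Adding, and using $\nu\ge1$, we obtain
$$\langle\zeta,a\rangle+\langle\bar\eta,b-Ja\rangle-\mu_1-\mu_2\le o(1)(\nu+|\bar\eta|)+C\sigma(|u|)|\eta|.\tag{3.7}$$

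By (3.6), we can apply (3.7) to finitely many pairs for which $b-Ja$ runs through an orthonormal basis of $L(z_0)$ and its negatives. This gives
$$|\Pi(z_0)\bar\eta|\le C\nu+o(1)|\bar\eta|+C\sigma(|u|)|\eta|.$$
Also $|\bar\eta-\Pi(z_0)\bar\eta|=|(\Pi(z)-\Pi(z_0))\bar\eta|\le o(1)|\bar\eta|$. Hence, for small $\delta$,
$$|\bar\eta|\le C\big(\nu+\sigma(|u|)|\eta|\big).$$
For an admissible $(y,\mu)$, substitute this bound in (3.7) with $(a,b)=(y,Jy)$ and $\mu_1+\mu_2=\mu$. The result is
$$\langle\zeta,y\rangle-\mu\le o(1)\nu+C\sigma(|u|)|\eta|,$$
which proves (3.5). $\square$

*Remark 3.9.* (a) Tangency is automatic if $\operatorname{dom}f_+(x;\cdot)\subset L(x)$ at nearby points. Thus the constant field $\mathbf R^m$ corresponds to (1.2). For $F=I$, the constant field $\operatorname{span}(\operatorname{dom}f_1-\operatorname{dom}f_2)$ corresponds to the refinement [23, (3.12)]. Our field may vary, and need not be integrable.

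(b) The counterexample to (1.5) in [23] consists of the parabolas $x_2=\pm x_1^2$. Their tangent lines at $(t,\pm t^2)$ differ by an angle of order $t$. A field containing these lines therefore has no modulus better than a multiple of $\sqrt s$.

Lemma 3.1 also applies to limiting subgradients.

PROPOSITION 3.10. *Let $\zeta_0\in\partial_Lh(x_0)$. Suppose there are $\delta>0$ and a uniqueness function $\omega$ such that*
$$\lambda\,\omega(d(x,u),|u|)\ge2\nu(\zeta_0)\tag{3.8}$$
*for every $\delta$-test with $|\zeta-\zeta_0|<\delta$ and $\lambda>1/\delta$. Then $\zeta_0\in\partial_Lf_1(x_0)+J^T\partial_Lf_2(z_0)$.*

*Proof.* Apply Lemma 3.1, with $\theta=2\nu(\zeta_0)$, to Fréchet subgradients of $h$ approximating $\zeta_0$, and take a diagonal sequence. By (3.8), eventually $|\eta_k|\le\max\{\theta,1/\delta\}$. A cluster point $\eta$ of $\eta_k$ satisfies $(\zeta_0,\eta)\in\partial_LP(x_0,0)$. Now use Lemma 2.3(c). $\square$

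Under (M), condition (3.8) holds for every $\zeta_0$, with $\omega=s/(2t)$ and $\delta$ small. Under (A), it holds vacuously for every $\zeta_0$ outside $\partial_Lf_1(x_0)+J^T\partial_Lf_2(z_0)$. So the known limiting rules under (M) and (A) are both special cases.

Finally, the inequality in the second main theorem of Ward and Borwein [23, Thm. 3.17] admits the same relaxation. Let $g=(g_1,\dots,g_l)$, with each $g_i$ finite at $x_0$ and $\operatorname{epi}g_i$ closed near $(x_0,g_i(x_0))$. Let $G:\mathbf R^l\to\bar{\mathbf R}$ be l.s.c., finite at $g(x_0)$, and isotone on the union of a neighborhood of $g(x_0)$ and $\operatorname{Range}g+\mathbf R^l_+$. Set $G(g(x))=+\infty$ if some $g_i(x)=+\infty$. As in [23], assume for each $i$ that either $g_i$ is continuous at $x_0$, or $G(t)>G(g(x_0))$ whenever $t\ge g(x_0)$ and $t_i>g_i(x_0)$.

COROLLARY 3.11. *In this setting, suppose that (U) holds at $(x_0,g(x_0))$ for*
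$$f_1(x,t):=G(t),\qquad F(x,t):=((x,t_1),\dots,(x,t_l)),\qquad f_2:=i_{\operatorname{epi}g_1\times\dots\times\operatorname{epi}g_l}.$$
*Then, for all $y$,*
$$(G\circ g)^\uparrow(x_0;y)\le\inf\{G^\uparrow(g(x_0);t)\mid t\in\mathbf R^l,\ t_i\ge g_i^\uparrow(x_0;y)\text{ for all }i\}.$$

*Proof.* Take such a $t$ and a real $\mu\ge G^\uparrow(g(x_0);t)$. Clarke cones commute with products, so $((y,t),\mu)$ is admissible. By Theorem 3.4 it is a Clarke tangent to $\operatorname{epi}h$.

Let $(x_k,\alpha_k)\to(x_0,G(g(x_0)))$ in $\operatorname{epi}(G\circ g)$. We claim that $g(x_k)\to g(x_0)$. Otherwise, lower semicontinuity gives an index $i$, a small $r>0$ and a subsequence with $g(x_k)\ge g(x_0)+re_i-o(1)$. Then $g_i$ is discontinuous at $x_0$, and
$$\liminf G(g(x_k))\ge G(g(x_0)+re_i)>G(g(x_0)),$$
contradicting the convergence of $\alpha_k$.

Thus $((x_k,g(x_k)),\alpha_k)$ converges to the base point within $\operatorname{epi}h$. Near that point, isotonicity shows that deleting the variable $t$ maps $\operatorname{epi}h$ into $\operatorname{epi}(G\circ g)$. By Definition 1.1, $(y,\mu)$ is a Clarke tangent to the latter set. $\square$

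For these data, (1.2) is the qualification [23, (3.25)].

## 4. An application to constrained minimization

Theorem 3.8 gives a relative version of the optimality condition in [23, Prop. 4.2].

PROPOSITION 4.1. *Let $x_0$ be a local minimizer of $f$ on $C$, with $f(x_0)$ finite, $C$ closed near $x_0$, and $\operatorname{epi}f$ closed near $(x_0,f(x_0))$. Suppose that $f$ and $i_C$ are tangent at $x_0$ to a field $L$ with modulus $\sigma$ and*
$$L(x_0)=T_C(x_0)-\operatorname{dom}f^\uparrow(x_0;\cdot).$$
*Assume that $\int_0^1ds/\sigma(s)=\infty$, or that $f$ has a modulus of continuity $\phi$ near $x_0$ satisfying (1.6). Then*
$$0\in\partial f(x_0)+N_C(x_0).$$

*Proof.* Take $f_1=i_C$, $f_2=f$ and $F=I$. Minimality gives $0\in\hat\partial h(x_0)\subset\partial h(x_0)$, and Theorem 3.8 applies. $\square$

## 5. Scope and limitations of the calculus

In this section $n=m=2$, $F=I$, $x_0=0$, $E:=\mathbf R\times\{0\}$ and $t^+:=\max\{t,0\}$. We first show that (U) can hold when (1.2), (M) and (A) all fail.

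*Example 5.1.* Let $1/2<\alpha<1$, and put
$$C:=\{x\mid x_2=(x_1^+)^2\},\qquad f_1:=i_C,\qquad f_2(x):=|x_2|^\alpha.$$
These data are semialgebraic for rational $\alpha$. We have $p_1=p_2=i_E$, so (1.2) fails, and $\partial f_1(0)+\partial f_2(0)=E^\perp$.

Let $L(z)$ be spanned by $v(z):=(1,2|z_2|^{1/2})$. This field is $\frac12$-Hölder, $L(0)=E$, and on $C$ it is the tangent line to $C$. Moreover, $(f_2)_+(z;\pm v(z))\le2\alpha|z_2|^{\alpha-1/2}\to0$ as $z\to0$. So both functions are tangent to $L$, and Theorem 3.8 gives (U), (1.3) and (1.4). Using (3.3) with $y=\pm e_1$, $\mu=0$ and $\varepsilon$ small, we also obtain (3.8) for every $\zeta_0\notin E^\perp$.

Now take $x=(t,t^2)$ and $u=(0,-t^2)$ with $t\downarrow0$, so that $P(x,u)=0$. Here $h=i_C+(x_1^+)^{2\alpha}$. A point of $\operatorname{epi}h$ either has first coordinate below $t/2$ or has height at least $(t/2)^{2\alpha}$. Hence $d(x,u)\ge(t/2)^{2\alpha}$, while $|u|=t^2$. Thus (M) fails.

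At the same points, put $\lambda:=1/(2t)$. Then $\lambda(2t,-1)\in\hat\partial f_1(x)$ and $(0,\lambda)\in\hat\partial f_2(x+u)$. By Lemma 2.3(b),
$$(e_1,-\lambda u/|u|)\in\hat\partial P(x,u).$$
Since $e_1\notin E^\perp$, Lemma 2.3(c) shows that (A) fails.

Along this sequence the multiplier is aligned with the residual, $x/|x|$ converges, $|u|=o(|x|)$, and $\lambda|u|\to0$. Thus the sequence is not excluded by directional or complementarity restrictions of the kind used in [3] and [1].

The next result shows that the conditions on the moduli in Theorem 3.8 cannot be weakened.

THEOREM 5.2. *Let $\sigma$ be a concave modulus and $\phi$ a modulus for which (1.6) fails. Then there are a field $L$ with modulus $\sigma$ and a function $f_2$ with modulus of continuity $\phi$ near $0$ such that $f_1:=i_E$ and $f_2$ are tangent to $L$ and satisfy (3.6), but (1.3) and (3.4) both fail.*

*In particular, there is such a counterexample, with $f_2$ continuous, for every concave modulus $\sigma$ with $\int_0^1ds/\sigma(s)<\infty$.*

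*Proof.* Put $\tau(\rho):=2\int_0^\rho ds/\sigma(s)$. Since (1.6) fails, $\tau\le M\phi$ near $0$ for some $M>0$. The function $\tau$ is concave, hence subadditive, and $\tau(\rho)/\rho\to\infty$ as $\rho\downarrow0$. With $c:=1/(2M)$, define
$$\psi(z):=z_1-\tau(|z_2|),\qquad f_2:=c\,\psi^+,\qquad v(z):=\big(1,\tfrac12\operatorname{sgn}(z_2)\,\sigma(|z_2|)\big),$$
and let $L(z):=\mathbf Rv(z)$.

Near $0$ we have
$$|f_2(z)-f_2(z')|\le c\big(|z-z'|+\tau(|z-z'|)\big)\le\phi(|z-z'|).$$
As $\sigma$ is subadditive and nondecreasing, the slope of $L$ has modulus $\sigma$. The distance between the projectors onto two lines is at most the difference of their slopes. So $L$ has modulus $\sigma$.

We claim that
$$(f_2)_+(z;tv(z))\le0\quad\text{for all }z\in\mathbf R^2,\ t\in\mathbf R.\tag{5.1}$$
If $z_2\ne0$, then $\psi$ is differentiable at $z$ and $\langle\nabla\psi(z),v(z)\rangle=0$, which gives (5.1). If $z_2=0$ and $r>0$, then
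$$\psi(z+s(t,r))=\psi(z)+st-\tau(sr)\le\psi(z)$$
for small $s>0$. So $(f_2)_+(z;(t,r))\le0$, and we let $r\downarrow0$.

Since $v(z)\to e_1$, (5.1) and Proposition 2.2 give $p_2\le0$ on $E$. Since $0$ minimizes $f_2$, we have $p_2\ge0$. At points with $\psi(z)>0$ and $\pm z_2>0$, which accumulate at $0$, the gradient of $f_2$ is $c(1,\mp2/\sigma(|z_2|))$. Proposition 2.2 therefore forces $\operatorname{dom}p_2\subset E$.

Thus $p_1=p_2=i_E$, and (3.6) holds. Tangency of $f_2$ follows from (5.1). Tangency of $f_1$ follows because $L=E$ on $E$.

On the other hand, $h=i_E+cx_1^+$. Hence $h^\uparrow(0;e_1)=c>0=p_1(e_1)+p_2(e_1)$. Also $ce_1\in\partial h(0)$, whereas the right side of (3.4) is $E^\perp$.

For the last assertion, take $\phi=\tau$. $\square$

With $\sigma(s)=s^\beta$ and $\phi(s)=s^\alpha$, where $\alpha,\beta>0$, this gives a counterexample whenever $\alpha+\beta\le1$.

## 6. Convex data, necessity and equality

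For convex $f_1,f_2$ and sufficiently regular $F$, no sufficient condition for (1.3) can be weaker than (U). The affine case below is akin to Thibault's sequential convex calculus [22].

THEOREM 6.1. *Let $f_1$ and $f_2$ be convex. Assume either that*

(a) *$F$ is affine, or that*

(b) *$\nabla F$ exists and is $\beta$-Hölder near $x_0$, and $d(x,u)\le\kappa|u|^\gamma$ on some $V_\delta$, where $\kappa>0$, $\beta,\gamma\in(0,1]$ and $\gamma(1+\beta)>1$.*

*Then (U) is equivalent to (1.3). If $\partial f_1(x_0)$ and $\partial f_2(z_0)$ are nonempty, it is also equivalent to equality in (3.4).*

*Proof.* In view of Theorem 3.4, assume (1.3). Near $x_0$,
$$|F(x')-F(x)-\nabla F(x)(x'-x)|\le H|x'-x|^{1+\beta},$$
where in case (a) we take $H=0$ and $\beta=1$. Let $(x,u,\zeta,\lambda)$ be a $\delta$-test. Adding the convex subgradient inequalities supplied by Lemma 2.3(b) gives, for $x'$ near $x_0$,
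$$h(x')\ge P(x,u)+\langle\zeta,x'-x\rangle+\lambda|u|-H\lambda|x'-x|^{1+\beta}.\tag{6.1}$$

Fix an admissible $(y,\mu)$ and $\varepsilon>0$. By (1.3), $(y,\mu)$ is a Clarke tangent to $\operatorname{epi}h$. Put $t:=2d(x,u)/\varepsilon$, and let $w$ be a point of $\operatorname{epi}h$ nearest to $(x,P(x,u))$. As $\delta\downarrow0$, we have $t\to0$ and $w\to(x_0,h(x_0))$, uniformly over $\delta$-tests. So, for small $\delta$,
$$\operatorname{dist}(w+t(y,\mu),\operatorname{epi}h)\le\varepsilon t/2.$$
Since $d(x,u)=\varepsilon t/2$, there is $(y',\mu')$ within $\varepsilon$ of $(y,\mu)$ with $h(x+ty')\le P(x,u)+t\mu'$. Comparison with (6.1) gives
$$\langle\zeta,y\rangle-\mu\le\varepsilon\nu(\zeta)+H(|y|+\varepsilon)^{1+\beta}(2/\varepsilon)^\beta\,\lambda\,d(x,u)^\beta.$$
In case (a), this is (3.3) with $\omega=0$. In case (b), it gives (3.5) with $\sigma(s)=s^{\gamma\beta}$. Corollary 3.6 then applies with $\phi(s)=\kappa s^\gamma$, because $\gamma+\gamma\beta>1$. Thus (U) holds.

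For the last assertion, convexity gives $\partial f_1(x_0)+J^T\partial f_2(z_0)\subset\hat\partial h(x_0)\subset\partial h(x_0)$. Hence (U) implies equality in (3.4). Conversely, if equality holds and the sets are nonempty, their support functions $h^\uparrow(x_0;\cdot)$ and $p_1+p_2\circ J$ agree. This gives (1.3). $\square$

*Remark 6.2.* Without (1.5), the closure in (3.4) cannot be omitted. In $\mathbf R^3$, take $F=I$, $x_0=0$, and the indicators of
$$C_1=\{x\mid x_3\ge(x_1^2+x_2^2)^{1/2}\},\qquad C_2=\{x\mid x_1=x_3\}.$$
Both sets are closed convex cones, so (1.3) holds, and Theorem 6.1 gives (U). The vector $(0,1,0)$ is normal to the ray $C_1\cap C_2$. It does not belong to $N_{C_1}(0)+N_{C_2}(0)=-C_1+\mathbf R(1,0,-1)$.
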